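# Critical Depth: When Query Trees Stop Generalising on Random Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QTL algorithm behind AutoSPARQL learns a query from the least general generalisation (lgg) of example resources, explored up to a recursion depth $d$. We ask how $d$ affects the number of examples needed on a knowledge base that was not built by an adversary. We study random RDF graphs with $n$ resources, a fixed number of predicates and independent triples of probability $\kappa n^{\delta-1}$, where $\kappa>0$ and $0<\delta<1$ are fixed. There is an explicit critical depth $D(\delta)$, which is finite exactly when $\delta$ is rational. For fixed $d$, the following holds with probability tending to 1. If $d<D(\delta)$, the result of the lgg changes only a bounded number of times, whatever the positive examples and their order. If $d=D(\delta)$, it can change $\Omega(\log n)$ times. If $d>D(\delta)$, all $2^n$ sets of resources are answers to query trees, and the lgg returns only the examples it was given.

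## 1 Introduction and Motivation

AutoSPARQL, due to Lehmann and Bühmann [10], lets a user query an RDF graph by marking resources which belong to the intended result. Its learning algorithm QTL unfolds the neighbourhood of each example into a tree of depth $d$ and computes the lgg of those trees. In [10], the depth is limited for efficiency, and four to nine examples sufficed in experiments at depth 2. However, the depth also determines how many accidental similarities between the examples end up in the lgg. How deep can QTL look before it stops generalising? Three existing approaches come close to this question.

*Worst-Case Analysis* shows that most specific generalisations can need very many examples [4] and that generalisation chains can be extremely long [9]. The data in those results is constructed for the purpose.

*Sparsity Theory* bounds the length of such chains for a fixed query pattern on nowhere dense graph classes [5, 11]. It does not cover graphs whose average degree is a power of their size.

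*Zero-One Laws* describe random graphs of average degree $n^\delta$. For irrational $\delta$, each single first-order formula defines a family of sets of bounded VC dimension [3, 12]. Query trees of a given depth have unbounded width and unboundedly many constants, so they are not instances of one formula.

*Critical Depth:* We answer the question for random graphs of average degree of order $n^\delta$. The intuition is as follows. A constant matches a fraction $n^{-1}$ of the resources. Following an edge backwards multiplies this fraction by about $n^\delta$, and a conjunction multiplies fractions together. Usually, a query therefore returns either a polynomially small part of the graph or all of it. At the critical depth, the exponent can for the first time be exactly zero. The corresponding queries behave like coin tosses, and one more level combines them into a query which excludes any single chosen resource.

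The contributions, for the random model of Section 2, are:

- an explicit critical depth $D(\delta)$, which is infinite for irrational $\delta$ and at most $1/\delta+O(\log b)$ for $\delta=a/b$
- below this depth, a bound on the number of informative positive examples which depends neither on the size of the graph nor on the size of the target query
- a logarithmic lower bound at this depth, and a proof that every set of resources is learnable one level above it

Section 2 fixes the model. Section 3 defines the critical depth and estimates the sizes of answer sets. The two main theorems are proved in Sections 4 and 5 and applied to AutoSPARQL in Section 6. Section 7 covers related work, and Section 8 discusses the scope of the results.

## 2 Query Trees over Random Graphs

An RDF graph $G$ is a set of triples $(u,r,w)$, where $u$ and $w$ belong to a set $V$ of resources and $r$ is a predicate. For $X\subseteq V$, let $\mathrm{pre}_r(X)$ be the set of subjects of $r$-triples with object in $X$. For a set $F$ of triples, $e_F(U)$ counts those with subject and object in $U$.

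**Definition 1 (Query Tree).** *A query tree is a finite rooted tree whose edges are labelled with predicates. Each node is a variable or a constant from $V$, and constants are leaves. If the root is a constant $c$, the answer set is $[\![T]\!]=\{c\}$. If it is a variable with edges labelled $r_i$ to subtrees $T_i$, then $T$ is called complete and $[\![T]\!]=V\cap\bigcap_i\mathrm{pre}_{r_i}[\![T_i]\!]$. A $d$-list is the answer set of a complete tree of depth at most $d$.*

The trees of [10] may continue below a constant, but their SPARQL translation ignores that part. We write $T(v)$ for the subtree at a node $v$. A *branch* $r.T$ is a variable root with a single $r$-edge to $T$. A *match* of $T$ at $z$ maps the root to $z$, constants to themselves and edges to triples with the same predicate. It exists iff $z\in[\![T]\!]$.

### 2.1 Counting Examples

The $d$-lists are closed under intersection. A resource answers a complete tree $T$ of depth at most $d$ iff its depth-$d$ unfolding is below $T$ in the order $\leq$ of [10]. By Propositions 1 and 2 of [10], the lgg of a nonempty set $E^+$ of examples therefore returns the smallest $d$-list containing $E^+$.

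**Definition 2 (Semi-Ladder, cf. [5]).** *A semi-ladder of length $m$ consists of resources $x_1,\dots,x_m$ and $d$-lists $Q_1,\dots,Q_m$ with $x_i\in Q_j$ for $i<j$ and $x_j\notin Q_j$ for all $j$. Its maximum length is $h_d(G)$. The VC dimension $\mathrm{vc}_d(G)$ is the maximum size of a set $Z$ all of whose subsets have the form $Z\cap Q$ for a $d$-list $Q$.*

The resources in a semi-ladder are distinct. The examples which successively enlarge the result of the lgg form a semi-ladder. Because lists can be intersected, $Z$ witnesses $\mathrm{vc}_d\geq|Z|$ as soon as all the subsets $Z\setminus\{z\}$ occur. These subsets also give a semi-ladder, so $\mathrm{vc}_d\leq h_d$.

### 2.2 The Random Model

Fix $0<\delta<1$, $\kappa>0$ and a nonempty finite set of predicates. Put $\alpha=1-\delta$ and $p=\kappa n^{-\alpha}$. From now on $|V|=n$, and each triple $(u,r,w)$ with $u\neq w$ belongs to $G$ independently with probability $p$. We write *whp* for "with probability tending to 1 as $n\to\infty$". The translation in [10] also requires answers to be subjects of some triple. Whp all resources are, so we omit this condition.

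## 3 Costs of Query Trees

The cost of a tree is the exponent in the intuition of Section 1. A tree of cost $\gamma$ should have about $n^{1-\gamma}$ answers.

**Definition 3 (Cost).** *A constant has cost $\gamma=1$. If $T$ is complete and the subtrees at the children of its root are $T_i$, then*
$$\sigma(T)=\sum_i\max\{0,\gamma(T_i)-\delta\},\qquad \gamma(T)=\min\{1,\sigma(T)\}.$$
*For a node $v$, we write $\sigma(v)$ and $\gamma(v)$ for the values of $T(v)$.*

### 3.1 The Critical Depth

The nonzero costs of trees of depth at most $d$ form the set $A_d$ given by $A_0=\{1\}$ and
$$B_d=\{a-\delta \mid a\in A_{d-1},\ a>\delta\},$$
$$A_d=\{1\}\cup\{\text{nonempty sums of elements of } B_d \text{ which are less than } 1\}.$$
Summands may be repeated. The sets $A_d$ and $B_d$ are finite and increase with $d$, and $\alpha=\max B_d$.

**Definition 4 (Critical Depth).** *The critical depth $D=D(\delta)$ is the least $d$ with $\delta\in A_{d-1}$, or $\infty$ if there is none. The gap at depth $d\geq1$ is $g_d=\min B_d$.*

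For example, let $\delta=5/9$ and count in ninths. Then $A_1=\{4,8,9\}$ and $A_2=\{3,4,6,7,8,9\}$. Since $1\in B_3$, we get $5\in A_3$ and $D=4$.

**Proposition 1.** *If $\delta$ is irrational, then $D=\infty$. If $\delta=a/b$ with positive integers $a,b$, then $1/\delta\leq D\leq b$ and $D\leq1/\delta+O(\log b)$.*

*Proof.* By induction, each element of $A_d$ has the form $u-v\delta$ with integers $u\geq1$, $v\geq0$, and is at least $1-d\delta$. This gives the first claim and $D\geq1/\delta$.

Suppose $d+1<D$, and let $k$ be least with $kg_d\geq\delta$. Then $kg_d<\delta+g_d\leq1$, so $kg_d\in A_d$ and $kg_d\neq\delta$. Hence $g_{d+1}\leq kg_d-\delta<g_d$. For $\delta=a/b$ the gaps are multiples of $1/b$ in $(0,1)$, which gives $D\leq b$.

For the last bound we may assume that $1/\delta$ is not an integer. Then $g_d<\delta$ for $d\geq\lfloor1/\delta\rfloor$. We split the remaining levels below $D$ into phases. For a phase starting at $d$, let $\Delta=g_d-g_{d+1}\geq1/b$. If $\Delta\geq g_d/2$, the phase has one level and at least halves the gap.

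Otherwise, regard $g_{d+1},g_d\in B_{d+1}$ as an arithmetic progression with one step of size $\Delta$. Suppose $e+1<D$ and $B_e$ contains a progression with $\ell$ such steps and largest term $t\leq g_d$. Let $k\geq2$ be least with $kt\geq\delta$. The $k$-fold sums form a progression in $A_e$ with $k\ell$ steps and largest term $kt<\delta+t$. There are two cases:

1. It lies above $\delta$. Then $B_{e+1}$ contains a progression with at least $2\ell$ steps and largest term below $t$, and we continue.
2. It passes $\delta$ without meeting it. Then $g_{e+1}<\Delta$, and the phase ends.

As $\ell\Delta<g_d$, the phase has at most $2+\log_2(g_d/\Delta)$ levels. Thus a completed phase which divides the gap by $f$ has at most $3\log_2f$ levels, and a final incomplete phase has $O(\log b)$ levels. The gap never falls below $1/b$, and the bound follows. □

### 3.2 Lower Bounds on Answer Sets

The next statement is a tree version of the extension property of Shelah and Spencer [12].

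**Proposition 2.** *For each $s$ there is $c>0$ such that whp the following hold for all complete trees $T$ with at most $s$ nodes:*

1. *If all variable nodes have cost less than 1, then $|[\![T]\!]|\geq cn^{1-\gamma(T)}$.*
2. *If $[\![T]\!]\neq\emptyset$ and $\gamma(T)<\delta$, then $[\![r.T]\!]=V$ for every predicate $r$.*

*Proof.* In part 2, replace each topmost variable node of cost 1 by a constant from its answer set, which is nonempty. This preserves costs and can only shrink $[\![T]\!]$. So in both parts we may assume that all variable nodes have cost less than 1.

Fix $T$, $r$ and $x\in V$. Give the variable nodes $v$ disjoint sets $V_v$ of $\lfloor n/2s\rfloor$ resources, avoiding $x$ and the constants. For a constant leaf $v$, let $Y_v$ consist of its label. For a variable $v$, let $Y_v$ consist of those $z\in V_v$ which have an $r'$-triple into $Y_w$ for each edge $(v,r',w)$.

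Reveal the triples with subject in $V_v$ from the leaves upwards. Suppose $|Y_w|=\Omega(n^{1-\gamma(w)})$ for the children $w$ of $v$. A given $z$ meets the requirement for $w$ with probability $\Omega(\min\{1,n^{\delta-\gamma(w)}\})$. The requirements are independent once duplicates are removed. Hence $|Y_v|$ is binomial with mean $\Omega(n^{1-\gamma(v)})$. By Chernoff's bound, it is at least half its mean except with probability $\exp(-n^{\Omega(1)})$.

The triples with subject $x$ are still unrevealed. If $\gamma(T)<\delta$, the probability that $x$ has no $r$-triple into the set at the root is $\exp(-\Omega(n^{\delta-\gamma(T)}))$. A union bound over the polynomially many choices of $T,r,x$ completes the proof. □

### 3.3 Upper Bounds on Answer Sets

For upper bounds we use a fractional form of Hakimi's orientation theorem [6].

**Proposition 3.** *Let $F\subseteq G$, and give each resource a capacity in $[0,1]$. Suppose that $\alpha e_F(U)$ is at most the total capacity of $U$, for every set $U$ of resources of $F$. Then each $e\in F$ can be given nonnegative shares with $\mathrm{sub}(e)+\mathrm{obj}(e)=\alpha$, charged to its subject and object, such that no resource is charged more than its capacity.*

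*Proof.* Each triple supplies $\alpha$ units, which it may send to its two ends. The hypothesis implies Hall's condition for this transportation problem, so the max-flow min-cut theorem applies. □

Let $\mathrm{out}(u)$ be the sum of $\mathrm{sub}(e)$ over the triples of $F$ with subject $u$. If $e$ has object $w$, then
$$\mathrm{out}(w)\leq1-\mathrm{obj}(e)=\delta+\mathrm{sub}(e).\tag{1}$$

**Definition 5 (Regular Tree).** *A complete tree is regular if its leaves are pairwise distinct constants and every variable node other than the root has cost strictly between $\delta$ and 1.*

By the recursion for $A_d$, every element of $A_d\setminus\{1\}$ is the cost of a regular tree of depth at most $d$ which uses a single predicate.

**Proposition 4.** *For each $s$ there is $\beta>0$ with the following property. For every regular tree $T$ with at most $s$ nodes there is an event $\mathcal E_T$ of probability $O(n^{-\beta})$ such that*
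$$\mathbb E\big[\,|[\![T]\!]|\cdot\mathbf 1_{\neg\mathcal E_T}\big]=O(n^{1-\gamma(T)}).$$
*Both bounds are uniform in $T$. If $\delta=a/b$, one can take $\beta=1/b$.*

*Proof.* Let $C$ be the set of constants of $T$. Let $\mathcal E_T$ be the event that $\alpha e_G(U)>|U\setminus C|$ for some set $U$ of at most $s$ resources. The expected number of subgraphs with $u$ resources outside $C$ and $e$ triples is $O(n^{u-\alpha e})$. Only finitely many pairs $(u,e)$ matter, and for $\delta=a/b$ the exponents are multiples of $1/b$. This bounds the probability of $\mathcal E_T$.

Assume that $\mathcal E_T$ fails. Take a match of $T$ at some $z\notin C$, with image $F$. We claim that some set $U\ni z$ of resources of $F$ satisfies
$$\alpha e_F(U)\geq|U\setminus C|-1+\gamma(T).\tag{2}$$
The expected number of such subgraphs is $O(n^{1-\gamma(T)})$, and $|C|\leq s$, so the claim suffices.

Suppose that (2) fails for all such $U$. Then Proposition 3 applies with capacity 0 on $C$, a suitable capacity $\theta<\gamma(T)$ at $z$, and capacity 1 elsewhere. Let $N$ be a set of variable nodes which are all mapped to the same resource $u$, none an ancestor of another. We show
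$$\sum_{v\in N}\sigma(v)\leq\mathrm{out}(u)\tag{3}$$
by induction on the greatest height of a node in $N$. Group the children of the nodes in $N$ by the triple $e=(u,r,w)$ to which their incoming edge is mapped. It suffices to show that each group contributes at most $\mathrm{sub}(e)$ to the left side.

1. The group contains only constants. As they are distinct, it is a single leaf and contributes $\alpha$. Since $w\in C$ has capacity 0, we have $\mathrm{sub}(e)=\alpha$.
2. The group contains variables. By induction, their total cost is at most $\mathrm{out}(w)$. So $\mathrm{out}(w)>0$, hence $w\notin C$, and the group contains no constant. It contributes at most $\mathrm{out}(w)-\delta$, which is at most $\mathrm{sub}(e)$ by (1).

At height 1 only the first case occurs, which gives the induction base. For the root, (3) yields $\gamma(T)\leq\sigma(T)\leq\theta$, a contradiction. □

## 4 Below the Critical Depth

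The following theorem holds simultaneously for all queries, including those chosen with full knowledge of the graph.

**Theorem 1.** *Let $1\leq d<D(\delta)$. There is a number $H_d$, depending only on $d$ and $\delta$, such that whp*
$$\lceil1/g_d\rceil\leq\mathrm{vc}_d(G)\leq h_d(G)\leq H_d.$$
*Moreover, whp every tree of depth at most $d$ has the same answer set as one of depth at most $d$ with at most $s_d$ nodes, where $s_d$ also depends only on $d$ and $\delta$.*

*Proof.* Write $g=g_d$.

*Lower Bound.* Let $m=\lceil1/g\rceil$. Take $m$ regular branches of depth at most $d$ and cost $g$, with disjoint sets of constants. The conjunction of any $m-1$ of them has cost $(m-1)g<1$, so by Proposition 2 it has $n^{\Omega(1)}$ answers. The conjunction of all $m$ has cost 1. By Proposition 4 and Markov's inequality, it has at most $\log n$ answers whp. Hence each branch excludes some resource which satisfies all the others, and $\mathrm{vc}_d\geq m$.

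We prove the two upper bounds together by induction on $d$.

*Induction Base ($d=0$).* The only 0-list is $V$, so we take $H_0=0$ and $s_0=1$.

*Induction Step.* The bound on size follows from the bound on $h_d$. Indeed, delete root edges of a tree for as long as its answer set stays the same. Each remaining branch then excludes a resource which satisfies all the others. This is a semi-ladder, so at most $H_d$ branches remain, and $s_d=1+H_ds_{d-1}$ works.

To bound $h_d$, put
$$s=s_{d-1},\qquad \eta=\frac{g}{2s^{d-1}},\qquad S=\lceil s(1+1/\eta)^d\rceil.$$
By Ramsey's theorem, choose $R$ such that every colouring of the pairs of an $R$-element set with $\lfloor2/g\rfloor$ colours has a monochromatic subset of size $H_{d-1}+5$. Let $H_d=(S+1)R$, and suppose that $(x_j,Q_j)$ is a semi-ladder of this length.

Replace each $Q_j$ by one of its branches which excludes $x_j$. By induction, we may then assume $Q_j=[\![r_j.T_j]\!]$, where $T_j$ has depth at most $d-1$ and at most $s$ nodes. For $i<j$, fix a triple $e_{ij}=(x_i,r_j,u_{ij})$ of $G$ and a match of $T_j$ at $u_{ij}$, with image $F_{ij}$. Let $F$ consist of all these triples.

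The number of resources in $F$ is bounded independently of $n$. By the first-moment count in the proof of Proposition 4, whp all sets $U$ up to that size satisfy $\alpha e_G(U)\leq|U|$. So Proposition 3 gives shares on $F$ with all capacities equal to 1.

Let $S_j^0$ be the set of constants of $T_j$. Obtain $S_j^{\ell+1}$ from $S_j^\ell$ by adding the subjects of all $e\in F$ with object in $S_j^\ell$ and $\mathrm{obj}(e)>\eta$. Each resource is the object of at most $1/\eta$ such triples, so $|S_j^d|\leq S$.

*Claim.* If $i<j$ and $x_i\notin S_j^d$, then $\mathrm{sub}(e_{ij})\geq g/2$.

If $u_{ij}\in S_j^{d-1}$, then $\mathrm{obj}(e_{ij})\leq\eta$, so $\mathrm{sub}(e_{ij})\geq\alpha-\eta\geq g/2$. Otherwise, we unfold the match into a new tree. For a resource $w$ in the match and $0\leq\ell<d$, define $U_\ell(w)$ as follows. If $w\in S_j^\ell$, it is the constant $w$. If not, it has a variable root which, for $\ell>0$, has an $r$-edge to $U_{\ell-1}(w')$ for each $(w,r,w')\in F_{ij}$. Induction on $\ell$ gives:

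- (a) $w\in[\![U_\ell(w)]\!]$.
- (b) If $v$ is matched to $w$ and $T_j(v)$ has depth at most $\ell$, then $[\![U_\ell(w)]\!]\subseteq[\![T_j(v)]\!]$.
- (c) If $w\notin S_j^\ell$, then $\gamma(U_\ell(w))\leq\mathrm{out}(w)+\eta s^\ell$.

Statement (a) is immediate, as is (b) for $w\in S_j^\ell$. For other $w$, the node $v$ is a variable and each of its edges is mapped into $F_{ij}$, so (b) follows by induction.

For (c), the cost is 0 if $\ell=0$. For $\ell>0$, consider one of the fewer than $s$ triples $e=(w,r,w')$ of $F_{ij}$. If $w'\in S_j^{\ell-1}$, then $\mathrm{obj}(e)\leq\eta$ and the edge contributes $\alpha\leq\mathrm{sub}(e)+\eta$. Otherwise it contributes at most $\mathrm{sub}(e)+\eta s^{\ell-1}$, by induction and (1). Summing proves (c).

The tree $U=U_{d-1}(u_{ij})$ has bounded size. If $\gamma(U)<\delta$, then (a), (b) and Proposition 2 give $Q_j=V$, contradicting $x_j\notin Q_j$. Also $\gamma(U)\neq\delta$, because $d<D$. Hence $\gamma(U)-\delta\in B_d$. With (c) and (1), we obtain
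$$\delta+g\leq\gamma(U)\leq\mathrm{out}(u_{ij})+g/2\leq\delta+\mathrm{sub}(e_{ij})+g/2,$$
which proves the claim.

Now go through the indices in decreasing order. Keep each index $j$ which has not been discarded, and discard the at most $S$ indices $i<j$ with $x_i\in S_j^d$. At least $R$ indices are kept, and the claim applies to all their pairs.

Each $x_i$ is the subject of at most $\lfloor2/g\rfloor$ triples $e$ with $\mathrm{sub}(e)\geq g/2$. Number them, and colour the pair $i<j$ with the number of $e_{ij}$. Let $I$ be a monochromatic set of size $H_{d-1}+5$. For $i<j$ in $I$, the triple $e_{ij}$ depends only on $i$. Call its object $u_i$. Taking $i=\min I$ shows that all $r_j$ with $j\in I\setminus\{\min I\}$ are equal.

Remove the least and the greatest index from $I$. For the remaining indices we have $u_i\in[\![T_j]\!]$ if $i<j$. We also have $u_j\notin[\![T_j]\!]$, because $(x_j,r_j,u_j)\in G$ and $x_j\notin Q_j$. In particular, the $u_i$ are distinct, so from the third remaining index onwards $T_j$ is not a constant. This leaves a semi-ladder of $(d-1)$-lists of length $H_{d-1}+1$, a contradiction. □

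## 5 At and Above the Critical Depth

**Theorem 2.** *Let $\delta$ be rational and $D=D(\delta)$. Whp the following hold:*

1. *$\mathrm{vc}_D(G)=\Omega(\log n)$.*
2. *Every subset of $V$ is a $(D+1)$-list.*

*Proof.* Let $\delta=a/b$ and $\varepsilon=1/(20b)$. Fix $\zeta>0$. We prove both statements with probability at least $1-\zeta-o(1)$, with a constant in part 1 which does not depend on $\zeta$. This suffices.

We use a single predicate, call its triples *arcs* and write $\mathrm{pre}$ without a subscript. The *column* of $w$ is $\mathrm{pre}(\{w\})$. Columns are independent. If they are revealed one at a time, each new column is therefore a fresh sample, even when its choice depends on the earlier ones.

*Stage 1: Candidates.* Fix a regular tree of depth at most $D-1$ and cost $\delta$. Take $\lceil n^{4\varepsilon}\rceil$ copies $T_c$ with disjoint sets of constants, and call the indices $c$ *candidates*. Let $Y_c=[\![T_c]\!]$. Let $W_0$ be the union of the answer sets of all proper subtrees of all $T_c$. Let $W_0'$ be the set of resources lying in at least two sets $Y_c$. Working upwards from the leaves, reveal exactly the columns of $W_0$. This determines all $Y_c$.

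Every proper subtree has cost at least $\delta+1/b$. So does the regular tree obtained by merging the roots of two different $T_c$, whose cost is $\min\{1,2\delta\}$. Apply Proposition 4 to the merged trees, to the $T_c$ and to their non-constant subtrees. The exceptional events have total probability $O(n^{8\varepsilon-1/b})=o(1)$. By Markov's inequality and Proposition 2, with probability at least $1-\zeta-o(1)$:

- $p|W_0\cup W_0'|\leq n^{-10\varepsilon}$, and
- at least half of the candidates satisfy $\lambda\leq p|Y_c|\leq\Lambda$.

Here $\lambda,\Lambda>0$ are constants, and only $\Lambda$ depends on $\zeta$. Both properties are determined by the revealed columns. If either fails, we stop.

Sort the candidates in the second item by the value of $p|Y_c\setminus(W_0\cup W_0')|$ into $O(n^{2\varepsilon})$ intervals of length $n^{-2\varepsilon}$. Keep $M=\lceil n^\varepsilon\rceil$ candidates from one interval and discard all others. Let $y$ be the least size of $Y_c\setminus(W_0\cup W_0')$ among those kept, and choose a $y$-element subset $P_c$ of each of these sets. Put
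$$W_1=W_0\cup\bigcup_c(Y_c\setminus P_c),\qquad W=W_1\cup\bigcup_cP_c,\qquad \rho=1-(1-p)^y.$$
The sets $P_c$ are disjoint from each other and from $W_1$. For large $n$, we have $p|W_1|\leq2n^{-\varepsilon}$ and $p|W|=O(n^\varepsilon)$, so $|W|=o(n)$. Also $\rho\in[\rho_0,\rho_1]$ for constants $0<\rho_0\leq\rho_1<1$, and $\rho_0$ does not depend on $\zeta$.

*Stage 2: Interference.* Reveal the remaining columns of $W_1$. Consider the first $\lfloor2n^{-\varepsilon}/p\rfloor$ columns revealed in the two stages. Unless we stopped, these include all columns of $W_1$. A given resource lies in $t=\lceil2/\varepsilon\rceil$ of them with probability at most $(2n^{-\varepsilon})^t=O(n^{-2})$. Their expected total size is at most $2n^{1-\varepsilon}$. At a further loss of $o(1)$ in probability, we may thus assume:

- every resource has at most $t$ arcs into $W_1$, and
- $|\mathrm{pre}(W_1)|\leq n^{1-\varepsilon/2}$.

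Let $N_\ell$ be the maximum, over resources $z$, of the number of candidates having a subtree of depth at most $\ell$ which $z$ answers. Then $N_0\leq1$ and $N_\ell\leq1+tN_{\ell-1}$. Indeed, $z$ is either a constant of the candidate or has an arc to an answer of a shallower proper subtree, and that answer lies in $W_0$. Consequently, the set
$$C(z)=\{c\mid z\text{ has an arc into }Y_c\setminus P_c\}$$
has size at most a constant $t'$. It is empty for $z\notin\mathrm{pre}(W_1)$.

From now on we condition on such an outcome of the two stages. Let $\xi(z,c)=1$ if $z$ has an arc into $P_c$, and $\xi(z,c)=0$ otherwise. These variables are independent of each other and of the arcs into $V\setminus W$. Each equals 1 with probability $\rho$ if $z\notin W$, and with probability at most $\rho$ otherwise. For the $D$-lists $R_c=\mathrm{pre}(Y_c)$ we have
$$z\in R_c\iff\xi(z,c)=1\text{ or }c\in C(z).\tag{4}$$

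*Part 1.* Choose a set $Z$ of $\lfloor\varepsilon\ln n/(2\ln(1/\rho_0))\rfloor$ resources outside $W\cup\mathrm{pre}(W_1)$. For a given $z\in Z$, each of the $M$ candidates independently satisfies $R_c\cap Z=Z\setminus\{z\}$ with probability at least $(1-\rho_1)n^{-\varepsilon/2}$. Whp every $z$ has such a candidate, so $\mathrm{vc}_D\geq|Z|$.

*Part 2.* Fix an integer $j\geq\max\{100,18/(\varepsilon\rho_0)\}$ with $\rho_1^{j-1}\leq1/j$. Choose the integer $L=\Theta(\log n)$ such that
$$np\rho^{L+j}=K\ln n\quad\text{with}\quad6\leq K<6/\rho,$$
and let $m=\lceil n^{3K/(2j)}\rceil=O(n^{\varepsilon/2})$.

Set up $\lceil\ln n\rceil$ *trials* with disjoint sets of candidates. Each trial has $L$ *fixed* candidates and $j$ *groups* of $m$ further candidates. For large $n$, the $M$ candidates suffice for this. A *selection* $J$ consists of the fixed candidates of a trial and one candidate from each of its groups. There are $n^{3K/2+o(1)}$ selections. Each gives a $D$-list $X_J=\bigcap_{c\in J}R_c$ and a $(D+1)$-list $\mathrm{pre}(X_J)$.

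*Claim 1.* Whp no list $\mathrm{pre}(X_J)$ excludes two resources.

By (4), $X_J$ contains $X'_J=\{z\notin W\mid\xi(z,c)=1\text{ for all }c\in J\}$. The size of $X'_J$ is binomial with mean $(1-o(1))K\ln n/p$. By Chernoff's bound, whp $p|X'_J|=(1+o(1))K\ln n$ for all $J$. The arcs into $V\setminus W$ are independent of these sets. So two given resources both lack an arc into $X'_J$ with probability at most $n^{-2K+o(1)}$. The union bound over pairs and selections is $n^{2-K/2+o(1)}=o(1)$.

*Claim 2.* For each $x\in V$, with probability $1-o(1/n)$ some list $\mathrm{pre}(X_J)$ excludes $x$.

Return to the situation after Stage 2 and reveal the remaining arcs out of $x$. Let $\Gamma_1$ be the set of out-neighbours of $x$ in $W\cup\mathrm{pre}(W_1)$, and $\Gamma_0$ the set of its other out-neighbours. At most $t$ of them lie in $W_1$. By Chernoff's bound, with probability $1-o(1/n)$,
$$|\Gamma_0|\leq1.01\,np\qquad\text{and}\qquad|\Gamma_1|\leq n^{\delta-\varepsilon/3}.$$
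Condition on such sets. There are no loops, so the variables $\xi(z,c)$ with $z\in\Gamma_0\cup\Gamma_1$ are still unrevealed. A trial *succeeds* if:

- (i) no $z\in\Gamma_1$ lies in $R_c$ for all fixed candidates $c$, and
- (ii) some selection $J$ of the trial is *good*, meaning that no $z\in\Gamma_0$ has $\xi(z,c)=1$ for all $c\in J$.

In that case $x\notin\mathrm{pre}(X_J)$ by (4). The $\lceil\ln n\rceil$ trials are independent, so it suffices to show that one trial fails with probability $n^{-\Omega(1)}$.

By (4), condition (i) fails with probability at most $|\Gamma_1|\rho^{L-t'}=O(n^{-\varepsilon/3}\log n)$.

For (ii), put $\tau=\rho^j\leq1/100$. Let $q$ be the number of $z\in\Gamma_0$ with $\xi(z,c)=1$ for all fixed candidates. It is binomial with mean at most $1.01K\ln n/\tau$. Hence $q\tau\leq1.1K\ln n$ except with probability $n^{-\Omega(1)}$. Condition on these $q$ resources.

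A selection is good with probability $\pi=(1-\tau)^q$. Two selections which agree in exactly $i$ groups are both good with probability $(1-2\tau+\tau\rho^{j-i})^q$. This equals $\pi^2$ for $i=0$. For $1\leq i\leq j$ it is at most
$$\pi^2\exp\!\Big(\frac{q\tau\rho^{j-i}}{(1-\tau)^2}\Big)\leq\pi^2n^{1.2K\rho^{j-i}}\leq\pi^2n^{1.2Ki/j}.$$
The last step uses $\rho^{j-i}\leq i/j$, which holds at $i=1$ and $i=j$ and therefore, by convexity, in between. The fraction of ordered pairs of selections agreeing in exactly $i$ groups is at most $\binom ji m^{-i}$. By Chebyshev's inequality, the probability that no selection is good is at most
$$\sum_{i=1}^j\binom ji n^{-1.5Ki/j}\,n^{1.2Ki/j}\leq2^jn^{-0.3K/j}.$$
This proves Claim 2.

By the two claims, whp $V\setminus\{x\}$ is a $(D+1)$-list for every $x$. Every subset of $V$ is an intersection of such sets. □

## 6 Consequences for AutoSPARQL

Call a positive example *informative* if it is the first one or is not returned by the lgg of the earlier ones.

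**Corollary 1.** *In the model of Section 2.2, for fixed $d\geq1$, whp the following hold:*

1. *If $d<D$, every session contains at most $H_d+1$ informative positive examples. Whether a tree of depth at most $d$ fits given examples $E^+\neq\emptyset$ and $E^-$ can be decided in time polynomial in $n$.*
2. *If $d>D$, the lgg of every nonempty set $E^+$ returns exactly $E^+$, and any disjoint $E^+,E^-$ can be fitted. Starting from one positive example, yes/no questions determine the target list only after all other $n-1$ resources have been asked about.*

*Proof.* 1.) The informative examples after the first form a semi-ladder, so Theorem 1 applies. To decide fitting, process the positive examples in any order, skip those already returned, and evaluate the final tree on $E^-$. This takes at most $H_d$ lgg operations. The unfoldings have size $O(n^d)$, and an lgg is no larger than the product of the sizes of its arguments.

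2.) By Theorem 2, $E^+$ is itself a $d$-list. If some resource has not been asked about, both of its labels are consistent with a $d$-list. □

We have $D=2$ exactly when $\delta$ is a multiple of $1-\delta$. At the depth 2 used in [10], the number of informative positive examples is therefore bounded unless $\delta\in\{\frac12,\frac23,\frac34,\dots\}$. The bound is not uniform in $\delta$: for $\delta<1/2$ we have $g_2\leq1-2\delta$, so $h_2\geq1/(1-2\delta)$. The table shows that the behaviour is not monotone in the density either.

| $\delta$ | $1/4$ | $1/3$ | $1/2$ | $5/9$ | $2/3$ | irrational |
|---|---|---|---|---|---|---|
| $D(\delta)$ | 4 | 3 | 2 | 4 | 2 | $\infty$ |
| $h_2$ | $O(1)$ | $O(1)$ | $\Omega(\log n)$ | $O(1)$ | $\Omega(\log n)$ | $O(1)$ |
| $h_3$ | $O(1)$ | $\Omega(\log n)$ | $n$ | $O(1)$ | $n$ | $O(1)$ |

## 7 Related Work

Query trees correspond to $\mathcal{EL}$ concepts with individual names, and the lgg is a variant of the product construction for least common subsumers [2]. Predicting with the smallest consistent concept is the closure algorithm for intersection-closed classes [7]. Ten Cate, Funk, Jung and Lutz [4] prove that most specific fitting is not a sample-efficient PAC learner. Kriegel [9] exhibits non-elementary chains of $\mathcal{EL}$ concepts. In comparison, Theorem 2 gives a complete failure to generalise, for every set of examples at once, at a fixed depth and in almost every graph of the model.

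The closest earlier work is that of Shelah and Spencer [12]. They prove the first-order zero-one law for $G(n,n^{-\alpha})$ with irrational $\alpha\in(0,1)$, and its failure for rational $\alpha$. The distinction between rational and irrational exponents is theirs, as is the weighing of vertices against $\alpha$ times edges. So is the use of exactly balanced extensions to represent small sets, which part 1 of Theorem 2 follows (see also [8]). Part 2 goes further: it represents all subsets of the whole graph, with no negation, disjunction or universal quantifier.

Baldwin and Shelah [3] show that the almost sure theory is stable for irrational exponents, which bounds the VC dimension of each formula separately. Stability does not bound semi-ladders, as the formula $x\neq y$ shows. Theorem 1 bounds them uniformly over all trees of a given depth. It also covers rational exponents, up to the exact depth at which the bound fails. The VC dimension of single neighbourhoods in random graphs was studied in [1]. The second-moment computation in Claim 2 is of the kind used for dominating sets in [13].

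Fabiański, Pilipczuk, Siebertz and Toruńczyk [5] use semi-ladders to bound the rounds of algorithms on sparse graphs. Our Ramsey step resembles their argument for positive Boolean combinations. Mählmann and Siebertz [11] show that existential positive transductions of nowhere dense classes have no long semi-ladders. Our graphs have $\Theta(n^{1+\delta})$ triples and lie outside those classes.

## 8 Discussion and Conclusions

*Recursion Depth:* For rational $\delta$, two levels separate a bounded number of informative examples from the worst possible behaviour. In this model, the depth limit is what allows the lgg to generalise at all.

*Number of Questions:* Theorem 1 counts informative positive examples. It does not bound the number of questions answered with "no". Above the critical depth, negative based reduction or a preference for small queries may still guess a simple target early, but the examples cannot rule out the alternatives.

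*The Critical Level:* For $d=D$ we have proved only a lower bound. The order of $h_D$ remains open.

*Realism:* The results are asymptotic, and the constants $H_d$ obtained from Ramsey's theorem are very large. Real knowledge bases have correlated triples and uneven degrees, so the theorems make no numerical prediction for DBpedia.

*Overall:* On random RDF graphs of average degree of order $n^\delta$, the number of informative positive examples for the lgg at a fixed depth $d$ is bounded if and only if $d<D(\delta)$. From depth $D(\delta)+1$ onwards, the lgg reproduces its input.
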